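# TOWER LOWER BOUNDS FOR CONVEX REGULARIZATION OF NONMONOTONE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For each $k\ge1$ we construct a uniquely solvable unconstrained variational inequality in $3k+2$ variables which satisfies Konnov's coercivity condition and whose mapping is polynomial of degree independent of $k$. Every coercive convex regularizer that keeps all its perturbed solutions bounded for small parameters must grow, along a fixed ray, like a tower of $k$ exponentials, and this height is attained. By contrast, a non-potential regularizing mapping arbitrarily close to the identity suffices for the same problem.

*Mathematics Subject Classification.* 49J40, 47J20, 65K10, 90C33.

*Key words and phrases.* Equilibrium problems, polynomial variational inequalities, coercivity conditions, regularization method, lower bounds.

## 1. Introduction and preliminaries

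Let $K$ be a nonempty closed convex subset of a Euclidean space $E$, and let $f:K\times K\to\mathbb R$ vanish on the diagonal. The equilibrium problem (EP) asks for $x^*\in K$ with

$$f(x^*,y)\ge0\quad\forall y\in K.\tag{1.1}$$

If $f(x,y)=\langle G(x),y-x\rangle$, it becomes the variational inequality $\mathrm{VI}(G,K)$. If in addition $K=E$, it is the equation

$$G(x^*)=0.\tag{1.2}$$

By a *regularizer* we mean a convex function $\mu:E\to\mathbb R$ such that $\mu(x)\to+\infty$ as $\|x\|\to\infty$. The regularization method replaces EP (1.1) by the problems of finding $x\in K$ with

$$f(x,y)+\varepsilon[\mu(y)-\mu(x)]\ge0\quad\forall y\in K,\tag{1.3}$$

where $\varepsilon\searrow0$. For equation (1.2) they read

$$0\in G(x)+\varepsilon\,\partial\mu(x).\tag{1.4}$$

Without monotonicity, the solutions of (1.3) may escape to infinity, and coercivity conditions are used to prevent this. Qi (Ref. [11]) used the following one for box-constrained variational inequalities.

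**(A)** *For some $x^0\in K$, the inequality $\langle G(x),x-x^0\rangle\ge0$ holds at all $x\in K$ of sufficiently large norm.*

Bianchi and Pini (Ref. [3]) obtained existence results for EPs under a weaker requirement.

**(C)** *For each $x\in K$ of sufficiently large norm there is $y\in K$ with $\|y\|<\|x\|$ and $f(x,y)\le0$.*

Konnov (Ref. [7]) replaced the norm by a strongly convex function $\mu$, which may be adapted to the problem.

**(H)** *For each $x\in K$ with sufficiently large $\mu(x)$ there is $y\in K$ with $\mu(y)<\mu(x)$ and $f(x,y)\le0$.*

**Proposition 1.1** (Ref. [7], Theorem 3.2). *Let $f$ be upper semicontinuous in its first argument and convex in its second, and let **(H)** hold with a strongly convex $\mu:E\to\mathbb R$. Then (1.1) and all the problems (1.3) are solvable. Every sequence of solutions of (1.3) has limit points, and these solve (1.1) if the parameters decrease to zero.*

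Later versions of this approach do not require strong convexity; see Refs. [9], [8]. We therefore consider **(H)** for arbitrary regularizers.

To apply Proposition 1.1, one must find $\mu$. Example 2.3 of Ref. [7] shows that one quadratic function may satisfy **(H)** where another does not. This raises the question of whether the proposition can be improved by restricting the search. If a problem with polynomial data satisfies **(H)**, can the method always be run with a quadratic, a polynomial, or at least a moderately growing $\mu$?

Similar questions have been studied for Lyapunov functions. Stable polynomial vector fields without polynomial Lyapunov functions are given in Refs. [2], [1], [10], and exponential lower bounds on the degree are proved in Ref. [12]. These results do not settle our question. At a given point, a Lyapunov inequality excludes a half-space of values of $\nabla\mu(x)$, whereas **(H)** for equation (1.2) excludes only the ray spanned by $-G(x)$. We know of no earlier superpolynomial lower bound on the growth of $\mu$ in **(H)**.

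In this paper we show that the answer is negative, already for equations. Let $\exp_k$ be the $k$-fold iterate of $\exp$. We construct a polynomial mapping of degree $189$ on $\mathbb R^{3k+2}$, with a unique zero, which satisfies **(H)** with a strongly convex function of growth at most $\exp_k(400\|x\|^2)$. For this mapping, every regularizer that keeps all solutions of (1.4) bounded for small $\varepsilon$ is eventually at least $\exp_k(c\|x\|^2)$ on a fixed ray. The bound concerns the method itself, so weakening **(H)** cannot remove it. It does depend on the perturbation being a subdifferential: a small non-potential perturbation of the identity regularizes the same equation.

Besides Proposition 1.1 and elementary convex analysis, the proofs of the theorems use the fact that $\mathrm{VI}(G,W)$ is solvable whenever $G$ is continuous and $W$ is nonempty, convex and compact; see Ref. [5], Corollary 2.2.5.

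## 2. Polynomial problems

Fix $k\ge1$ and let $E=\mathbb R^{3k+2}$. We write

$$x=(z,v),\qquad z=(z^0,z^1,\dots,z^k),\qquad v\in\mathbb R,\quad z^0=z^0_1\in\mathbb R,\quad z^1,\dots,z^k\in\mathbb R^3 .$$

Subscripts within a three-dimensional block are taken modulo $3$. The unit vector of the coordinate $z^i_1$ is denoted by $e_i$. For $i=1,\dots,k$ set

$$a_i=z_1^{i-1},\qquad t_i=\|z^i\|^2,\qquad \varphi_i=a_i^2t_i .$$

Let $\omega^i(z)$ be the vector which vanishes outside the block $i$ and has the components

$$z^i_p\left[(z^i_{p-1})^2-(z^i_{p+1})^2\right],\qquad p=1,2,3,$$

in that block. Cubic fields of this kind are familiar from the theory of heteroclinic cycles; see Ref. [6].

The *sheet* $S=(i,p)$ is the three-dimensional subspace with coordinates $a_i,z^i_p,z^i_{p+1}$. There are $3k$ sheets. Let $P_Sz$ be obtained from $z$ by setting these three coordinates to zero, and put

$$w_S=(a_iz^i_pz^i_{p+1})^2,\qquad w_i=\sum_{p=1}^3w_{(i,p)},\qquad \Lambda=1+\|z\|^2,\qquad N=L\Lambda^{30}.$$

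Throughout, $L$ is a sufficiently large integer depending only on $k$. Define

$$g(z)=\sum_{i=1}^k\left[-\tfrac12t_i^2w_i\nabla\varphi_i+a_i^2(t_i^2-w_i)\,\omega^i\right],\tag{2.1}$$

$$F(z)=z+Ng(z)+N^3\sum_Sw_SP_Sz,$$

$$G(x)=\left(v^2F(z),\ N^2v-1\right).\tag{2.2}$$

The mappings $g$ and $G$ have integer coefficients and degrees $13$ and $189$, respectively. The mapping $F$ commutes with all changes of signs of the coordinates.

On a sheet $S=(i,p)$, we denote by $[a,r,\theta]$ the point with

$$a_i=a,\qquad z^i_p=r\cos\theta,\qquad z^i_{p+1}=r\sin\theta,$$

and set

$$\varphi=a^2r^2,\qquad \sigma=\sin\theta\cos\theta,\qquad Q=a^2r^8\sigma^2=r^4w_S .$$

At such a point the terms of (2.1) with index $l\ne i$ vanish, since $a_l=0$ or $z^l=0$. Also $w_i=w_S$ and $\omega^i=r^4\sigma\nabla\theta$, where gradients are taken within $S$. Hence, for $a,r>0$ and $0<\theta<\pi/2$,

$$g(z)=Q\left[-\tfrac12\nabla\varphi+\left(\frac1\sigma-a^2\sigma\right)\nabla\theta\right],\qquad F(z)=z+Ng(z).\tag{2.3}$$

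We first locate the solutions of a class of perturbed equations. The index $j$ runs over all coordinates of $z$.

**Proposition 2.1.** *Suppose that $z\ne0$, $F(z)+d=0$, and $z_jd_j\ge0$ for all $j$. Then $z$ belongs to a sheet $S=(i,p)$ with $w_S>0$. After changing signs of coordinates in both $z$ and $d$, write $z=[a,r,\theta]$ with $a,r>0$ and $0<\theta<\pi/2$. Set*

$$t=r^2,\qquad X=Na^4t^4\sigma^2,$$

*and let $d_a,d_r,d_\theta$ be the inner products of $d$ with $\partial z/\partial a$, $\partial z/\partial r$, $\partial z/\partial\theta$. Then*

$$ad_a=Xt-a^2,\qquad rd_r=(X-1)t,\qquad d_\theta=X\left(\sigma-\frac1{a^2\sigma}\right).\tag{2.4}$$

*Moreover, $Xt\ge a^2$, and*

$$X<2\ \Longrightarrow\ d_\theta\le-\frac{X}{2a^2\sigma}<0.\tag{2.5}$$

*Proof.* Choose a sheet $S=(i,p)$ for which $w=w_S$ is maximal. We have $F_j=z_j\gamma_j$, where

$$\gamma_j=1+N(\pi_j+b_j)+N^3\sum_{S'\not\ni j}w_{S'} .$$

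The sum is over the sheets which do not use the coordinate $j$. Here $\pi_j=0$ for the block $0$, and

$$\pi_j=a_l^2t_l^2\left[(z^l_{m-1})^2-(z^l_{m+1})^2\right]$$

if $j$ is the coordinate $m$ of a block $l\ge1$. The remainder $b_j$ consists of at most three terms, each bounded in absolute value by $\Lambda^3\max_lw_l$. Thus $|b_j|\le9\Lambda^3w$. In each block,

$$\sum_j\pi_j=0,\qquad\sum_jz_j^2\pi_j=0.\tag{2.6}$$

By assumption, $\gamma_j\le0$ whenever $z_j\ne0$. If $w=0$, then (2.6) gives $\sum_jz_j^2\gamma_j=\|z\|^2>0$, which is impossible. So $w>0$. Since $N^2>27\Lambda^3$, we have $\gamma_j>N\pi_j$ for each coordinate $j$ outside $S$.

The second identity in (2.6) now shows that all blocks other than $i-1$ and $i$ vanish. If $i\ge2$, this gives $a_{i-1}=0$, so $\pi_j=0$ in the block $i-1$, and hence $z_2^{i-1}=z_3^{i-1}=0$. Finally, the sum of the $\gamma_j$ over the block $i$ is at least $N^3w-27N\Lambda^3w>0$. So one coordinate of this block vanishes, and since $w_S>0$ we obtain $z\in S$.

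The equalities (2.4) follow from (2.3), and $ad_a\ge0$ gives $Xt\ge a^2$. Suppose that $X<2$ and $a^2\sigma^2\ge1/2$. Since $\sigma\le1/2$, we have $a^2\ge2$, hence $t\ge a^2/X>1$ and $X\ge N\ge2$, a contradiction. Thus $X<2$ implies $a^2\sigma^2<1/2$, which yields (2.5). □

**Proposition 2.2.** *The mapping $G$ has the unique zero $x^*=(0,L^{-2})$, and*

$$\langle G(x),x\rangle\ge\tfrac12N^2v^2-v\ge-\frac1{2N^2}\qquad\forall x\in E.\tag{2.7}$$

*Proof.* Clearly $G(x^*)=0$. If $G(x)=0$, then $v=N^{-2}$ and $F(z)=0$. If $z\ne0$, Proposition 2.1 with $d=0$ gives $X=1$, which contradicts (2.5). Hence $x=x^*$. Next, $\langle\omega^i,z\rangle=0$ and $\langle\nabla\varphi_i,z\rangle=4\varphi_i$, so

$$\langle F(z),z\rangle\ge-2N\sum_it_i^2w_i\varphi_i\ge-2kN\Lambda^7\ge-N^2/2 .$$

This gives (2.7). □

In particular, $\liminf_{\|x\|\to\infty}\langle G(x),x\rangle\ge0$. So $G$ satisfies **(A)** up to an error which vanishes at infinity. Under **(A)** itself, every regularizer would satisfy **(H)**.

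## 3. Coercivity conditions

We call a compact convex set $W\subset E$ *exact* if every solution of $\mathrm{VI}(G,W)$ is a zero of $G$. Condition **(H)** implies that all sufficiently high level sets of $\mu$ are exact. We shall show that large exact sets are extremely elongated.

The idea is to follow the maximum $m(\theta)$ of $\varphi$ over the points of $W$ with a given angle. In view of (2.3), exactness forces a discrete form of the inequality $m'\le2(1/\sigma-a^2\sigma)$. The three sheets of a block form a cycle, so the positive term must compensate for the negative one, and it can contribute only the logarithm of the size of $W$. Summing an inequality around a cycle is also a standard device for Lyapunov functions; see Ref. [2]. Here the main task is to derive the inequality for an arbitrary convex set.

Below, $R$ is a sufficiently large absolute constant, and the constants in all $O$-terms are absolute. Let $W$ be an exact set containing the ball of radius $R$ centered at the origin. By convexity,

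$$x\in W,\quad\|x'-x\|\le\lambda\quad\Longrightarrow\quad x'/(1+\lambda)\in W.\tag{3.1}$$

Fix $i\in\{1,\dots,k\}$, and regard the sheets as subspaces of $E$ by setting $v=0$. On the sheet $(i,p)$ put

$$m_p(\theta)=\max\{a^2r^2\mid a,r\ge0,\ [a,r,\theta]\in W\},\qquad0\le\theta\le\pi/2 .$$

Then $m_p(\pi/2)=m_{p+1}(0)$. Let $\rho$ be the maximum of $m_p(\theta)$ over $p$ and $\theta$, so that $\rho\ge R^4/4$. Let $A_p$ and $B_p$ be the maxima of $a$ and of $r$ over the points $[a,r,\theta]\in W$ of this sheet with $a,r\ge0$ and $0\le\theta\le\pi/2$.

The midpoint of two points attaining $A_p$ and $B_p$ has $a\ge A_p/2$ and $r\ge B_p/2$. Since $A_p,B_p\ge R$, we obtain

$$A_pB_p\le4\sqrt\rho,\qquad A_p,B_p\le4\sqrt\rho/R.\tag{3.2}$$

Rotating a maximizer and applying (3.1) and (3.2) gives

$$|m_p(\theta')-m_p(\theta)|\le4\rho^{3/2}|\theta'-\theta|.\tag{3.3}$$

Choose $h\in[\rho^{-4},2\rho^{-4}]$ such that $\pi/(2h)$ is an integer.

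**Proposition 3.1.** *Let $0\le\theta_1\le\pi/2-h$ and $\sigma_1=\sin\theta_1\cos\theta_1$. If $m_p(\theta_1)\ge\rho/2$, then*

$$m_p(\theta_1+h)\le m_p(\theta_1)+h\left(1+2\min\left\{\frac1{\sigma_1},4\rho^2\right\}\right)-\frac{hA_p^2\sigma_1}{96},\tag{3.4}$$

*where $1/0=+\infty$.*

*Proof.* Let $S=(i,p)$. Decompose $z=\bar z+\xi$, where $\bar z=[a,r,\theta]\in S$ and $\xi=P_Sz$, and put $x_\perp=(\xi,v)$. The quantities $\varphi,\sigma,Q$ refer to $\bar z$, while $\Lambda$ and $N$ refer to $z$. Consider the polyhedron

$$D=\{x\in E\mid a\ge1,\ \ z^i_p+z^i_{p+1}\ge2,\ \ \theta_1\le\theta\le\pi/2\}.$$

On $D$, both $a$ and $r$ lie in $[1,\sqrt\varphi]$, and $\varphi\le\Lambda^2$.

*Step 1. An auxiliary mapping.* For $x\in D$ set

$$\hat\sigma=\max\{\sigma,\varphi^{-2}\},\qquad q=\frac1{\hat\sigma}-a^2\hat\sigma,\qquad\hat Q=a^2r^8\hat\sigma^2,\qquad\eta=\frac{\varphi^{-6}}{100},$$

$$\hat g=-\tfrac12\nabla\varphi+q\nabla\theta\in S .$$

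Let $\hat v$ be the projection of $v$ onto $[N^{-2}/2,\,2N^{-2}]$. Let $\delta$ be the projection of

$$\frac{F(z)}{N\hat Q}-\hat g-\frac{N^2}{r^4}\,\xi\tag{3.5}$$

onto the ball of radius $\eta$ centered at the origin. The mapping

$$\hat G(x)=\left(\hat g+\delta+\frac{N^2}{r^4}\,\xi,\ \ \frac{N}{\hat v^2\hat Q}\,(v-N^{-2})\right)$$

is continuous on $D$. We claim that

$$\sigma\ge\varphi^{-2},\quad\|\xi\|\le N^{-3/2},\quad v=\hat v\quad\Longrightarrow\quad\hat G(x)=\frac{G(x)}{v^2NQ}.\tag{3.6}$$

Indeed, $\|g(z)-g(\bar z)\|\le C_k\Lambda^6\|\xi\|$, where $C_k$ denotes constants depending only on $k$. Each sheet $S'\ne S$ uses a coordinate outside $S$, so $w_{S'}\le\Lambda^2\|\xi\|^2$. Under the assumptions of (3.6), therefore,

$$\|F(z)/N-g(\bar z)-N^2w_S\,\xi\|\le C_k\Lambda^6/N .$$

We also have $\hat Q=Q\ge\varphi^{-4}$ and, by (2.3), $g(\bar z)=Q\hat g$. So the norm of (3.5) is at most $C_k\Lambda^6\varphi^4/N\le C_k\varphi^{-6}\Lambda^{26}/N$, which is at most $\eta$ for large $L$. Thus $\delta$ equals (3.5), and (3.6) follows.

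From now on, let $x$ be a solution of $\mathrm{VI}(\hat G,W\cap D)$, and let $\Gamma$ be the component of $\hat G(x)$ orthogonal to $S$. This component is obtained by applying a positive diagonal matrix to $x_\perp-u$, where

$$u=(-r^4N^{-2}P_S\delta,\ N^{-2}),\qquad\|u\|\le1 .$$

Hence $\langle\Gamma,x_\perp\rangle\ge-\|\Gamma\|$. Put $u^*=-2\Gamma/\|\Gamma\|$, or $u^*=0$ if $\Gamma=0$. Then

$$\langle\Gamma,x_\perp-u^*\rangle\ge\|\Gamma\|.\tag{3.7}$$

For a point $y$ with components $\bar y=[a',r',\theta']$ and $y_\perp$, where $a',r'\ge0$, write

$$U=a'/a,\qquad V=r'/r,\qquad\Delta=\theta'-\theta .$$

Then

$$\langle\hat g,\bar y-\bar z\rangle=\varphi(2-U-V\cos\Delta)+qV\sin\Delta,\qquad\|\bar y-\bar z\|\le\varphi(U+V+2).$$

So the inequality $\langle\hat G(x),y-x\rangle\ge0$ implies

$$U+V\cos\Delta-\frac q\varphi V\sin\Delta+\frac{\langle\Gamma,x_\perp-y_\perp\rangle}{\varphi}\le2+\eta(U+V+2).\tag{3.8}$$

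*Step 2. The point $x$ is close to the sheet.* Take $\bar y=[R/2,R/2,\theta]$ and $y_\perp=u^*$. Then $y\in W\cap D$, and (3.7), (3.8) give $U+V\le3$ and $\|\Gamma\|\le3\varphi$. In particular, $a,r\ge R/6$, so the first two constraints defining $D$ are inactive at $x$. The bound on $\Gamma$ and the inequality $\hat Q\le\Lambda^5$ yield

$$\|\xi\|\le\frac{r^4(3\varphi+1)}{N^2}\le N^{-3/2},\qquad|v-N^{-2}|\le\frac{12\Lambda^7}{N^5}\le\frac{N^{-2}}2 .$$

Consequently $v=\hat v$ and $\|x_\perp\|\le\varphi^{-6}$.

*Step 3. We have $\theta=\theta_1$.* Suppose that $\theta>\theta_1$. Near $x$, the set $D$ then coincides with the half-space $z^i_p\ge0$. By convexity, $\langle\hat G(x),y-x\rangle\ge0$ for every $y\in W$ in this half-space. Taking $\bar y=[0,1,\theta-\pi/2]$ and $y_\perp=u^*$ in (3.8), we get

$$q\le3\varphi r\le3\varphi^{3/2}.$$

If $\sigma\le\varphi^{-2}$, then $q\ge\varphi^2-1$, which is impossible because $\varphi\ge(R/6)^4$.

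Hence $\sigma>\varphi^{-2}$. So $x$ is an interior point of $D$, and $\langle\hat G(x),y-x\rangle\ge0$ for all $y\in W$. By (3.6), $x$ solves $\mathrm{VI}(G,W)$. However, $z\ne0$, so $G(x)\ne0$ by Proposition 2.2. This contradicts the exactness of $W$.

*Step 4. Comparison with the maximizers.* By (3.3), both $m_p(\theta_1)$ and $m_p(\theta_1+h)$ are at least $\rho/4$. By (3.2), points attaining these values have $a',r'\ge R/8$, so they belong to $W\cap D$. For these points $y_\perp=0$, and the term with $\Gamma$ in (3.8) is at most $3\varphi^{-6}$ in absolute value.

For a maximizer at $\theta_1$, inequality (3.8) gives $U+V\le2.1$. Therefore $m_p(\theta_1)=\varphi(UV)^2\le3\varphi/2$. On the other hand, $\bar z/(1+\varphi^{-6})\in W$ by (3.1). It follows that

$$\rho/3\le\varphi\le m_p(\theta_1)+O(\rho^{-5})\le2\rho,\qquad r\le2B_p.\tag{3.9}$$

By (3.2), $a^2=\varphi/r^2\ge A_p^2/192$. Thus

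$$q\le\min\{1/\sigma_1,\,4\rho^2\}-A_p^2\sigma_1/192.\tag{3.10}$$

Now use a maximizer at $\theta_1+h$, and set $\kappa=qh/\varphi$. Since $|q|\le\varphi^2$, we have $\kappa=O(\rho^{-3})$. Inequality (3.8) gives

$$U+(1-\kappa)V\le2+O(\rho^{-6}).$$

By the inequality between the arithmetic and geometric means, $(UV)^2\le1+2\kappa+O(\rho^{-6})$. Together with (3.9), this gives

$$m_p(\theta_1+h)=\varphi(UV)^2\le m_p(\theta_1)+2qh+O(\rho^{-5}).$$

The last term is at most $h$ for large $R$, and (3.4) follows from (3.10). □

We can now describe the shape of exact sets.

**Theorem 3.2.** *There are absolute constants $R,c_0>0$ with the following property. If an exact set $W$ contains the ball of radius $R$ centered at the origin, then the numbers $\alpha_i=\max\{\alpha\mid\alpha e_i\in W\}$ satisfy*

$$\alpha_i\ge\exp(c_0\alpha_{i-1}^2),\qquad i=1,\dots,k.$$

*Proof.* Fix $i$. Join the three intervals $[0,\pi/2]$ into a circle, so that $m_1,m_2,m_3$ form one function $m$. Consider the grid of step $h$ on this circle which contains the three junction points. Since $\sigma\ge(2/\pi)\min\{\theta,\pi/2-\theta\}$, the terms

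$$h\left(1+2\min\{1/\sigma,4\rho^2\}\right)$$

have a sum of at most $C_1\log\rho$ over the whole grid, with an absolute constant $C_1$.

By (3.3), $m\ge\rho-1$ at some grid point. Starting there, we go backwards once around the circle. If $m\ge3\rho/4$ at the current point, then $m\ge\rho/2$ at the preceding one by (3.3), so (3.4) applies to that step. Adding the inequalities (3.4) obtained so far shows that at the preceding point

$$m\ge\rho-1-C_1\log\rho\ge3\rho/4 .$$

By induction, $m\ge3\rho/4$ on the whole grid, and (3.4) holds at every step.

Now add (3.4) over the circle. The values of $m$ cancel, and the sum of $h\sigma$ over each of the three intervals is at least $1/4$. Hence

$$A_1^2\le C_2\log\rho,\qquad C_2=384\,C_1 .$$

Let $ae_{i-1}+re_i\in W$ attain $m_1(0)$. By (3.1), $re_i/(1+a)\in W$. Therefore, for large $R$,

$$\alpha_i\ge\frac{ar}{a(1+a)}\ge\frac{\sqrt{\rho/2}}{2C_2\log\rho}\ge\rho^{1/3}\ge\exp\left(\frac{A_1^2}{3C_2}\right).$$

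It remains to note that $A_1\ge\alpha_{i-1}$. □

We next show that $G$ nevertheless satisfies **(H)**. For $u\in\mathbb R^3$ with $t=\|u\|^2>1$, set

$$\psi(u)=\frac{12}{\log t}\sum_{p=1}^3\frac{u_p^2}{t}\,\log\left(1+t^{-3/4}u_{p+1}^2\right).$$

Fix a smooth function $\zeta$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For a large constant $T$, put

$$\nu(u)=t-\zeta(t/T)\,\psi(u),$$

where the last term is zero for $t\le T$.

For $j=0,1,2$ and $t\ge T$, the derivatives of order $j$ with respect to $u$ of $u_p^2/(t\log t)$ are $O(t^{-j/2}/\log t)$. Those of $\zeta(t/T)$ are $O(t^{-j/2})$, uniformly in $T$. The last factor in $\psi$ is $O(\log t)$, and its first and second derivatives are $O(t^{-1/4})$ and $O(t^{-1/2})$. Hence $\nabla^2\nu=2I+O(T^{-1/2})$. Fix $T\ge\exp(96)$ so large that $I\preceq\nabla^2\nu\preceq3I$. Since $\nu$ is also even in each coordinate and $\nu(0)=0$, we have

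$$t/2\le\nu(u)\le3t/2,\qquad t\le\langle\nabla\nu(u),u\rangle\le3t,\qquad u_p\,\partial_p\nu(u)\ge0.\tag{3.11}$$

If $(u_p,u_{p+1},u_{p+2})=(r\cos\theta,r\sin\theta,0)$ with $0<\theta<\pi/2$, then

$$\psi=\frac{12}{\log t}\cos^2\theta\,\log\left(1+t^{1/4}\sin^2\theta\right),$$

and

$$\partial_\theta\psi\le\frac{12}{\log t}\left[-\frac{\sigma\log t}2+4\sigma\log\frac1{\sin\theta}+\frac{2\cos^3\theta}{\sin\theta}\right].$$

Each of the last two terms in the bracket is at most $2/\sigma$. Thus

$$\partial_\theta\nu\ge6\sigma-\frac{48}{\sigma\log t}\qquad\text{for }t\ge2T.\tag{3.12}$$

Define $\chi_k(s)=s$ and $\chi_{i-1}(s)=\chi_i(\exp(200s))$. Writing $\nu(z^0)$ for $\nu(z^0,0,0)$, set

$$\mu_*(x)=v^2+\sum_{i=0}^k\chi_i\left(\nu(z^i)\right).$$

Each $\chi_i$ is convex, with $\chi_i'\ge1$ on $[0,\infty)$. So $\mu_*$ is smooth and strongly convex. Since $201\exp(200s)\le\exp(201s)$ for $s\ge6$, induction gives $\chi_i(s)\le\exp_k(201s)$ for such $s$. Consequently

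$$\mu_*(x)\le\exp_k(400\|x\|^2)\qquad\text{for all sufficiently large }\|x\|.\tag{3.13}$$

**Theorem 3.3.** *Equation (1.2) with the mapping (2.2) satisfies **(H)** with $\mu=\mu_*$.*

*Proof.* Suppose that $G(x)+\varepsilon\nabla\mu_*(x)=0$ for some $\varepsilon>0$. Then $v=1/(N^2+2\varepsilon)\in(0,1]$. We show that $\|z\|^2<6T$.

Assume the contrary. By (3.11), Proposition 2.1 applies with $d=\lambda\nabla_z\mu_*(x)$ and $\lambda=\varepsilon/v^2$. We use its notation, so that $a^2+t\ge6T$. Set $\beta=\lambda\chi_i'(\nu(z^i))>0$. From (2.4) and (3.11),

$$\beta\le X-1\le3\beta.\tag{3.14}$$

We first prove that

$$a\ge1,\qquad\log t\le96a^2,\qquad X\le a^2(X-1).\tag{3.15}$$

If $t<2T$, then $a^2>4T$ and $X\ge a^2/t>2$, and (3.15) follows. Let $t\ge2T$. If $X\ge2$, then $X/6\le\beta\le X$, so (2.4) and (3.12) give

$$X\left(\sigma-\frac1{a^2\sigma}\right)=\beta\,\partial_\theta\nu\ge X\sigma-\frac{48X}{\sigma\log t},$$

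that is, $\log t\le48a^2$. If $X<2$, then (2.5), (3.12) and (3.14) give

$$\frac X{2a^2\sigma}\le-\beta\,\partial_\theta\nu\le\frac{48(X-1)}{\sigma\log t}.$$

In both cases

$$1<\frac X{X-1}\le\frac{96a^2}{\log t}\le a^2,$$

and (3.15) is proved.

By (2.4), (3.14) and (3.15), we have $ad_a\le Xt\le3a^2t\beta$. On the other hand, put $Y=\exp(200\,\nu(z^{i-1}))$. By (3.11) and (3.15),

$$Y\ge\exp(100a^2)\ge3t/2\ge\nu(z^i).$$

Since $\chi_i'$ is nondecreasing, it follows that

$$ad_a=200\lambda Y\chi_i'(Y)\,\langle\nabla\nu(z^{i-1}),z^{i-1}\rangle\ge200\,a^2t\beta,$$

a contradiction.

Thus, outside a bounded set, $G+\varepsilon\nabla\mu_*\ne0$ for all $\varepsilon>0$. After enlarging this set, we also have $G\ne0$ and $\nabla\mu_*\ne0$ outside it. At such a point $x$, the segment joining $G(x)$ and $\nabla\mu_*(x)$ misses the origin. By separation, some direction has a negative inner product with both vectors. A short step in that direction gives the point $y$ required in **(H)**. □

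## 4. Regularization method

We now combine the two bounds to obtain the main result.

**Theorem 4.1.** *There is an absolute constant $c>0$ such that, for every $k\ge1$, the polynomial mapping (2.2) on $\mathbb R^{3k+2}$ has the following properties.*

(i) *Equation (1.2) has a unique solution $x^*$.*

(ii) *Condition **(H)** holds with a smooth strongly convex function $\mu_*$ which satisfies (3.13). With this regularizer, (1.4) is solvable for every $\varepsilon>0$, and every sequence of its solutions with $\varepsilon\searrow0$ converges to $x^*$.*

(iii) *Let $\mu$ be any regularizer such that*

$$\mu(se_0)<\exp_k(cs^2)\tag{4.1}$$

*for arbitrarily large values of $s$. Then there are numbers $\varepsilon_j\searrow0$ and solutions $x^j$ of (1.4) with $\varepsilon=\varepsilon_j$ such that $\|x^j\|\to\infty$. Moreover, **(H)** fails for $\mu$.*

*Proof.* Assertion (i) is in Proposition 2.2. Assertion (ii) follows from (i), Theorem 3.3 and Proposition 1.1.

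For (iii), put $c=c_0/2$ and consider the compact convex set

$$W=\{x\in E\mid\mu(x)\le\mu(se_0)\}.$$

For large $s$, it contains the ball of radius $R$ centered at the origin, and $\mu(0)<\mu(se_0)$. Clearly $\alpha_0\ge s$. If $W$ is exact and $s$ is large, Theorem 3.2 gives $\alpha_k\ge\exp_k(c_0s^2)$. Every regularizer satisfies $\mu(x)\ge c'\|x\|-C'$ with some $c',C'>0$. So, for large $s$,

$$\mu(se_0)\ge\mu(\alpha_ke_k)\ge c'\exp_k(c_0s^2)-C'\ge\exp_k(cs^2).$$

Hence $W$ is not exact for any sufficiently large $s$ satisfying (4.1). For such $s$, let $x$ solve $\mathrm{VI}(G,W)$ with $G(x)\ne0$. Then $x$ lies on the boundary of $W$, so $\mu(x)=\mu(se_0)$. By the Slater condition, the normal cone to $W$ at $x$ is generated by $\partial\mu(x)$. Thus $x$ solves (1.4) for some $\varepsilon>0$. Setting $y=0$ in (1.3) and using (2.7), we obtain

$$\varepsilon\,[\mu(se_0)-\mu(0)]\le-\langle G(x),x\rangle\le1 .$$

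As $s\to\infty$, we therefore have $\varepsilon\to0$ and $\|x\|\to\infty$, and we can extract the required sequence. Finally, at each of these points, (1.3) shows that $\mu(y)<\mu(x)$ implies $\langle G(x),y-x\rangle>0$. So **(H)** fails. □

A semialgebraic function of one variable has at most polynomial growth at infinity; see Ref. [4], Section 2.6. Also, every norm is a regularizer of linear growth. The case $k=1$ therefore gives the following.

**Corollary 4.2.** *There is a polynomial equation in $\mathbb R^5$ which satisfies **(H)** with a smooth strongly convex function, but for which every semialgebraic regularizer, in particular every polynomial one, admits an unbounded sequence of solutions of (1.4) with $\varepsilon\searrow0$. This equation violates **(C)** in every norm.*

For differentiable $\mu$, the perturbation in (1.4) is the potential mapping $\nabla\mu$. One can instead use any strongly monotone mapping $M$ and solve

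$$G(x)+\varepsilon M(x)=0.\tag{4.2}$$

For our equations this removes the need for rapid growth.

**Theorem 4.3.** *Let $G$ be the mapping (2.2) and let $0<\gamma<1$. There is a rational mapping $M:E\to E$ such that*

$$\|M(x)-x\|\le\gamma,\qquad\|M'(x)-I\|\le\gamma\qquad\forall x\in E,$$

*equation (4.2) is solvable for every $\varepsilon>0$, and all these solutions lie in one bounded set. In particular, $M$ is Lipschitz continuous and strongly monotone, and every sequence of solutions of (4.2) with $\varepsilon\searrow0$ converges to $x^*$.*

*Proof.* For $\tau>0$ set

$$M(x)=\left(z+3\sum_{i=1}^k\frac{\omega^i(z)}{(\tau+t_i)^2},\ \ v\right).$$

Each term of the sum is $O(\tau^{-1/2})$ and its Jacobian is $O(\tau^{-1})$, uniformly in $z$. Fix $\tau\ge3$ so large that the required estimates hold. Then also $z_jM_j(x)\ge0$ for all $j$.

The point $(0,1/(L^2+\varepsilon))$ solves (4.2). Every solution has $v=1/(N^2+\varepsilon)\in(0,1]$. If $z\ne0$, apply Proposition 2.1 with $d$ equal to $\lambda=\varepsilon/v^2$ times the $z$-component of $M(x)$. We have

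$$ad_a=\lambda a^2,\qquad rd_r=\lambda t,\qquad d_\theta=\frac{3\lambda\sigma t^2}{(\tau+t)^2}>0 .$$

By (2.4), $X=1+\lambda$ and $a^2=t$. By (2.5), $X\ge2$, so $\lambda\ge X/2$. Since $d_\theta<X\sigma$, we obtain $3t^2<2(\tau+t)^2$, whence $t<5\tau$ and $\|z\|^2<10\tau$.

The solutions are therefore uniformly bounded. As $\varepsilon\searrow0$, their limit points are zeros of $G$, and so coincide with $x^*$. □

**Remark 4.4.** As in Proposition 1.1, convergence is understood here for every choice of solutions of the perturbed problems. Theorem 4.1(iii) does not exclude that some particular choice converges. The height $k$ is exact for the mappings (2.2), but we do not claim that it is the largest possible among polynomial problems of the same dimension. We have not tried to minimize the degree $189$ or the dimension $5$.
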